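# The Exact Complexity of Model Based SAG on Non-Smooth Convex Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The MSAG method of Gower, Kunstner and Schmidt is the Stochastic Average Gradient method with a Polyak-type step size computed from the optimal value. For $n$ convex functions with gradients bounded by $G$, and initial distance $R$, they prove the rate $nGR/\sqrt t$. This corresponds to $\mathcal O(n^2G^2R^2/\epsilon^2)$ iterations. We show that the worst-case expected number of iterations before MSAG visits an $\epsilon$-optimal point is
$$\Theta\left(n\log n+nG^2R^2/\epsilon^2\right).$$
This holds under uniform sampling and in unrestricted dimension, for every $n$ and every $\epsilon$ below a small constant times $GR$. So one factor $n$ comes from the analysis and the other belongs to the method. The lower bound applies to every affine combination of the iterates. For $t\ge n^2$ it shows, with continuously differentiable functions, that the factor $n$ in the rate cannot be reduced below order $\sqrt n$. The upper bound is attained by the best iterate, and by an iterate selected with an inexpensive stopping test that uses $G$.

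**Keywords:** Lower bounds, stochastic average gradient, Polyak step size, non-smooth optimization.

## 1. Introduction

We study the minimization of an average of convex functions $f_i:\mathbb R^d\to\mathbb R$,
$$f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
with a minimizer $x_*$ and a known optimal value $f^*$. We write $\nabla f_i(x)$ for a fixed choice of subgradient, and $\nabla f:=\frac1n\sum_i\nabla f_i$. Let $\mathcal F_n(G,R)$ be the class of such problems, in any dimension, where $\|x_0-x_*\|\le R$ and $\|\nabla f_i(x)\|\le G$ whenever $\|x-x_*\|\le R$.

Gower, Kunstner and Schmidt [4] used $f^*$ to set the step size of SAG [11], and called the result MSAG. Their Theorem 1 states that, for differentiable problems in this class, the average $\bar x_t$ of the first $t$ iterates satisfies
$$\mathbb E[f(\bar x_t)-f^*]\le nGR/\sqrt t.\tag{2}$$
For their smooth rates, they ask whether the extra factors of $n$ are caused by the analysis. We take up the same question for the non-smooth rate (2). We do not treat the smooth rates.

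### 1.1. Background

The subgradient method with Polyak's step size [9] needs only $f^*$, and uses $\mathcal O(nG^2R^2/\epsilon^2)$ component evaluations. Its stochastic version uses $\mathcal O(G^2R^2/\epsilon^2)$ evaluations, but needs every value $f_i(x_*)$ [1, 3]. MSAG is closely related to the momentum versions of this step size [10, 13].

Worst-case examples for the deterministic Polyak step appear in [5, 15], and [6] gives examples where naive Polyak steps for SVRG fail. Lower bounds for all incremental methods [14] cannot explain the factor $n$ in (2), because tuned SGD has the rate $GR/\sqrt t$. We know of no published lower bound specific to MSAG, and no published improvement of (2).

We borrow several ideas. Lemma 1 restates identities from [4]. Maxima over unused coordinates and resisting oracles go back to Nemirovski and Yudin [8]. Our treatment of steps that cross a kink of $f$ is inspired by Lorden's bound on the overshoot of a random walk [7]. Proposition 1, included only for comparison, uses the standard auxiliary sequence of heavy-ball analyses [2, 12].

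### 1.2. Contributions

**A lower bound.** Theorem 1 gives problems on which MSAG needs $\Omega(n\log n+nG^2R^2/\epsilon^2)$ iterations, however its iterates are averaged. In the worst case MSAG therefore gains nothing over the full batch Polyak method. This is so even when all components share a minimizer.

**A matching upper bound.** Theorem 2 removes a factor $n$ from the leading term of the known complexity, without changing the iterates. It applies to a selected iterate. For the uniform average $\bar x_t$ we prove only that the best factor in (2) lies between order $\sqrt n$ and $n$.

**The price of the adaptive step.** For globally Lipschitz components, SAG with a tuned constant step has no factor $n$ in its leading term. At high accuracy, the worst case of MSAG is thus slower by a factor of order at least $n$.

| Method | Step size uses | Component evaluations |
|---|---|---|
| MSAG [4] | $f^*$ | $\mathcal O(n^2K^2)$ |
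| **MSAG (Theorems 1 and 2)** | $f^*$ | $\Theta(n\log n+nK^2)$ |
| Full batch Polyak [9] | $f^*$ | $\mathcal O(nK^2)$ |
| Stochastic Polyak [1, 3] | all $f_i(x_*)$ | $\mathcal O(K^2)$ |
| Constant step SAG (Proposition 1) | $G$, $R$, horizon | $\mathcal O(nK+K^2)$ |

Table 1: Cost of reaching accuracy $\epsilon$, where $K:=GR/\epsilon$ exceeds an absolute constant. The last row assumes globally Lipschitz components.

## 2. MSAG as a Projection Method

### 2.1. The Iteration

Set $q_i^0=x_0$ for all $i$. At iteration $k\ge1$, draw $i_k$ uniformly and independently. Set $q_{i_k}^k=x_k$, and keep $q_i^k=q_i^{k-1}$ for $i\ne i_k$. Define
$$\ell_i^k(x):=f_i(q_i^k)+\langle\nabla f_i(q_i^k),x-q_i^k\rangle,\qquad \ell_k:=\frac1n\sum_i\ell_i^k,\qquad\bar g_k:=\nabla\ell_k.$$
For $k\geq 0$, the version of MSAG analysed in [4] takes the uncapped step
$$x_{k+1}=x_k-\eta_k\bar g_k,\qquad\eta_k=\frac{(\ell_k(x_k)-f^*)_+}{\|\bar g_k\|^2},\tag{3}$$
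with $0/0:=0$. We write
$$\Delta_k:=f(x_k)-f^*,\qquad\gamma_k:=\|\bar g_k\|,\qquad s_k:=\|x_{k+1}-x_k\|,$$
$$D_{k,i}:=f_i(x_k)-\ell_i^{k-1}(x_k)\ge0,\qquad D_k:=D_{k,i_k},\qquad\delta_k:=n(\bar g_k-\bar g_{k-1}).$$
Conditional expectation and probability given $i_1,\dots,i_{k-1}$ are denoted by $\mathbb E_k$ and $\mathbb P_k$. The letters $c$ and $C$ stand for positive absolute constants, which may change between occurrences.

**Lemma 1 ([4], Appendices D and E)** *For $k\ge1$,*
$$\ell_{k-1}(x_k)=f^*,\quad\eta_k=\frac{D_k}{n\gamma_k^2},\quad s_k=\frac{D_k}{n\gamma_k},\quad\mathbb E_kD_k=\Delta_k,\quad\mathbb E_k\delta_k=\nabla f(x_k)-\bar g_{k-1}.$$
*For $k\ge0$ we have $\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-s_k^2$, with equality if $\ell_k(x_*)=f^*$.*

### 2.2. Where the Factor $\sqrt n$ Comes From

The following heuristic motivates the proofs, but is not used in them. Measure time in passes over the data, and replace random quantities by their means. Lemma 1 then suggests the dynamics
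$$\dot x=-\Delta\,\frac{g}{\|g\|^2},\qquad\dot g=\nabla f(x)-g,\qquad\text{which give}\qquad\frac{d}{dt}\log(\Delta\|g\|)=-1.$$
So if the gap does not fall, the norm of the SAG gradient must. Sampling noise raises this logarithm by about $G^2/(n\gamma_k)^2$ per iteration, which balances the decrease of $1/n$ when $\gamma_k\approx G/\sqrt n$. At that level $s_k^2\approx\Delta_k^2/(nG^2)$. The proof of (2) uses only $\gamma_k\le G$, and so loses a factor $n$ in $s_k^2$.

### 2.3. Selecting an Iterate

Evaluating $f$ at every iterate would cost another factor $n$. Algorithm 1 avoids this by monitoring the numbers $D_k$, which MSAG already has. Only the window lengths depend on $G$.

> **Algorithm 1: MSAG with a stopping test**
>
> **Input:** $x_0$, $f^*$, $G$, $\epsilon$. **Init:** compute $x_1$ by (3), and set $a=1$.
>
> **repeat**
> 1. Set $m=\max\{1,\lfloor n\gamma_{a-1}/(12G)\rfloor\}$.
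> 2. Run (3) over the *window* $k=a,\dots,a+m-1$. Let $\hat\Delta$ be the average of these $D_k$.
> 3. If $\hat\Delta\le\epsilon/4$, evaluate $f(x_a)$, and **return** $x_a$ if $\Delta_a\le\epsilon$.
> 4. Replace $a$ by $a+m$.

## 3. Complexity Theorems

We begin with the limit on any improvement of (2).

**Theorem 1 [Lower bound]** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $0<\epsilon\le cGR$, there is a problem in $\mathcal F_n(G,R)$ on which, with probability at least $3/4$, every point $x$ in the affine hull of*
$$\left\{x_k:\ k\le c\left(n\log n+nG^2R^2/\epsilon^2\right)\right\}$$
*satisfies $f(x)-f^*>\epsilon$. Its components are globally $G$-Lipschitz and share a minimizer. If $\epsilon\le cGR/\sqrt n$, they can also be taken continuously differentiable.*

For $\epsilon\le cGR/\sqrt n$, the dimension of the example is polynomial in the horizon. For larger $\epsilon$ it may be exponential. Both terms of the bound are sharp.

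**Theorem 2 [Upper bound]** *For every problem in $\mathcal F_n(G,R)$ and every $0<\epsilon\le GR$, Algorithm 1 almost surely returns an iterate with gap at most $\epsilon$. Its expected number of component evaluations, including those in step 3, is at most $C(n\log n+nG^2R^2/\epsilon^2)$.*

The bound (2) improves on the trivial bound $GR$ only when $t>n^2$. Part (b) below covers all of that range.

**Corollary 1** *Let $T_\epsilon:=\min\{k:\Delta_k\le\epsilon\}$.*

*(a) For $\epsilon\le cGR$, the supremum of $\mathbb ET_\epsilon$ over $\mathcal F_n(G,R)$ is $\Theta(n\log n+nG^2R^2/\epsilon^2)$.*

*(b) Let $t\ge n^2$. Every problem in the class satisfies $\mathbb E\min_{k\le t}\Delta_k\le CGR\sqrt{n/t}$. Some continuously differentiable problem in the class satisfies $\mathbb E[f(\hat x)-f^*]\ge cGR\sqrt{n/t}$ for every output $\hat x$ in the affine hull of $x_0,\dots,x_t$.*

Finally, the remaining factor $\sqrt n$ disappears under a different step size.

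**Proposition 1** *Let the $f_i$ be convex and globally $G$-Lipschitz, and let $\|x_0-x_*\|\le R$. With the constant step $\eta=R/(G(n+\sqrt t))$ in (3),*
$$\mathbb E\Big[f\Big(\frac1t\sum_{k=1}^tx_k\Big)-f^*\Big]\le GR\Big(\frac{3n}t+\frac7{\sqrt t}\Big).$$

## Appendix A. Auxiliary Lemmas

**Proof of Lemma 1.** Convexity gives $\ell_k(x_*)\le f^*$. Suppose $\ell_k(x_k)\ge f^*$, as holds for $k=0$. Then (3) projects $x_k$ onto $\{\ell_k\le f^*\}$, and $\ell_k(x_{k+1})=f^*$. This includes the case $\bar g_k=0$, where $\ell_k\equiv f^*$.

Refreshing one component gives $\ell_{k+1}(x_{k+1})=f^*+D_{k+1}/n\ge f^*$. This closes the induction and gives the formulas for $\eta_k$ and $s_k$. The expectations follow by averaging over $i_k$. The distance statements are properties of projection onto a half-space. ∎

The next lemma bounds the linearization error that a convex function can accumulate along a path that turns slowly.

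**Lemma 2** *Let $f$ be convex and $1$-Lipschitz. For $a\le k<a+m$, let $x_{k+1}=x_k-s_ku_{k+1}$, where $s_k\ge0$ and the $u_k$ are unit vectors. Define*
$$B_k(r):=f(x_k-ru_k)-f(x_k)+r\langle\nabla f(x_k),u_k\rangle.$$
*Then for every $r>0$,*
$$\sum_k\min\{s_k,r\}\,B_k(r)\le r^2\Big(4+2\sum_k\|u_{k+1}-u_k\|\Big).$$

**Proof** Let $V(x,u):=f(x-ru)-f(x+ru)$, so $|V|\le2r$ for unit $u$. By convexity, $t\mapsto V(x-tu,u)$ is nondecreasing. Taking $t=\min\{s_k,r\}$ and using the Lipschitz bound,
$$V(x_{k+1},u_{k+1})\ge V(x_k-tu_{k+1},u_{k+1})\ge V(x_k-tu_k,u_k)-2r\|u_{k+1}-u_k\|.$$
Let $F(\rho):=f(x_k-\rho u_k)$. Its slopes on $[r,r+t]$ are at least $(F(r)-F(0))/r$. Its slopes on $[-r,t-r]$ are at most $-\langle\nabla f(x_k),u_k\rangle$. Hence
$$V(x_k-tu_k,u_k)-V(x_k,u_k)=[F(r+t)-F(r)]-[F(t-r)-F(-r)]\ge\frac tr B_k(r).$$
Combine the two inequalities and sum over $k$. ∎

Each $B_k$ is convex and nonnegative, with $B_k(0)=0$. In particular it is nondecreasing on $[0,\infty)$.

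## Appendix B. Proof of Theorem 1

We build problems with $\|x_0\|=1$ whose components are convex, nonnegative, positively homogeneous and $2$-Lipschitz. Thus $x_*=0$ and $f^*=0$. Every linearization vanishes at $0$, so Lemma 1 gives
$$\|x_k\|^2=1-\sum_{j<k}s_j^2.\tag{4}$$
Call such a problem *$(\mu,T)$-hard* if, with probability at least $3/4$, we have $f_i(x_k)\ge\mu/2$ for all $i$ and all $k\le T$.

### B.1. High Accuracy

**Proposition 2** *There are absolute constants $\theta_0,c_1\in(0,1)$ such that, if $\theta:=n\mu^2\le\theta_0$ and $T=\lfloor c_1n/\mu^2\rfloor$, the following problem is $(\mu,T)$-hard:*
$$f_i(x)=\max\Big\{0,\ \max_{0\le j\le T}\big(\mu\|x\|+\langle e_{i,j},x\rangle\big)\Big\},\qquad x_0=-e_0.\tag{5}$$
*Here $e_0$ and the $e_{i,j}$ are the distinct coordinate vectors, and ties go to the smallest $j$.*

**Proof** Inequalities between vectors are coordinatewise. Let $\tau$ be the first $k$ with $\|x_k\|<1/2$ or $x_k\not\le0$, capped at $T$.

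At any time $k\le T$, each component has a coordinate $e_{i,j}$ that has not been used and is still zero. So if $x_k\le0$ and $x_k\neq0$, then $f_i(x_k)=\mu\|x_k\|$ and the selected coordinate is zero. For $k<\tau$ it follows that
$$\bar g_k=\frac\mu n\sum_i\frac{q_i^k}{\|q_i^k\|}+\frac1n\sum_iv_i^k,\tag{6}$$
where $v_i^k$ is the coordinate vector stored by component $i$. These vectors are orthonormal, so $\gamma_k\ge n^{-1/2}-\mu\ge1/(2\sqrt n)$. Lemma 1 and (4) give, for $1\le k<\tau$,
$$\eta_0\le4n\mu,\qquad s_0^2\le4\theta,\qquad\mathbb E_k\eta_k\le4\mu,\qquad s_k^2\le\frac{4D_k^2}n,\qquad\sum_{j<\tau}\eta_j^2\le4n.\tag{7}$$

*Step 1: the norm decreases slowly.* For $1\le k<\tau$, let $b_{k,i}:=-\langle v_i^{k-1},x_k\rangle\ge0$. Then $b_{k,i}\le D_{k,i}\le b_{k,i}+2\mu$. The identity $\ell_{k-1}(x_k)=0$ gives $\sum_ib_{k,i}\le n\mu$.

If $k+1<\tau$, then (6) and $q_i^k\le0$ give $b_{k+1,i}\le b_{k,i}\mathbf 1_{i\ne i_k}+\eta_k/n$. Using $y^2-z^2\le2y(y-z)$ in each coordinate,
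$$\|b_{k+1}\|^2\le\|b_k\|^2-b_{k,i_k}^2+2\mu\eta_k.$$
In the same way $\|b_1\|^2\le2\mu\eta_0$ if $\tau>1$. Telescoping, and using $b_{k,i_k}^2\le\|b_k\|^2$ at $k=\tau-1$, we get
$$\sum_{1\le k<\tau}b_{k,i_k}^2\le2\mu\sum_{0\le k<\tau}\eta_k.$$
Since $D_k^2\le8\mu^2+2b_{k,i_k}^2$, the bounds (7) yield
$$\mathbb E\sum_{k<\tau}s_k^2\le4\theta+\frac4n\big(8\mu^2T+4\mu(4n\mu+4\mu T)\big)\le68\theta+96c_1.$$
For small $\theta_0$ and $c_1$, Markov's inequality and (4) give $\mathbb P(\|x_\tau\|<1/2)\le1/8$.

*Step 2: two likely events.* The martingale with increments $(\eta_k-\mathbb E_k\eta_k)\mathbf 1_{1\le k<\tau}$ has second moment at most $4n$. By Kolmogorov's maximal inequality, it stays within $8\sqrt n$ of zero with probability at least $15/16$. On that event, since $\eta_0\le2\sqrt n$,
$$\sum_{j=l}^{k-1}\eta_j\le4\mu(k-l)+18\sqrt n\qquad\text{for all }0\le l\le k\le\tau.\tag{8}$$

Next define the ages $A_{0,i}=0$ and $A_{k,i}=(A_{k-1,i}+1)\mathbf 1_{i\ne i_k}$. Set $\rho:=e^{96\mu^2}$ and $W_k:=\frac1n\sum_i\rho^{A_{k,i}}$. Then $W_k=\rho W_{k-1}-Z_k/n$, where $Z_k:=\rho^{A_{k-1,i_k}+1}-1$. Equivalently,
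$$W_k=\beta W_{k-1}+\frac1n+\zeta_k,\qquad\beta:=\rho\Big(1-\frac1n\Big),\qquad\zeta_k:=\frac{\mathbb E_kZ_k-Z_k}n.$$
For small $\theta_0$ we have $\beta\le1-1/(2n)$. Summation by parts then gives $W_k\le2+2\max_{l\le k}|\zeta_1+\dots+\zeta_l|$.

The exponent $X=A_{k-1,i_k}+1$ satisfies $\mathbb P(X>j)\le e^{-j/n}$ for integers $j\ge0$. Also $0\le Z_k\le96\theta(X/n)e^{96\theta X/n}$. Thus $\mathbb EZ_k^2\le C\theta^2$, and
$$\mathbb E(\zeta_1+\dots+\zeta_T)^2\le CT\theta^2/n^2\le C\theta.$$
For small $\theta_0$, the maximal inequality shows that, with probability at least $15/16$,
$$W_k\le3\qquad\text{for all }k\le T.\tag{9}$$

*Step 3: no coordinate becomes positive.* Assume (8) and (9). We show by induction on $k<\tau$ that
$$-x_{k+1}\ge e^{-24\mu\eta_k}(-x_k)+\frac{\eta_k}n\sum_iv_i^k.\tag{10}$$
The induction hypothesis and (8) give, for small $\theta_0$,
$$-q_i^k\le e^{432\sqrt\theta}\rho^{A_{k,i}}(-x_k)\le2\rho^{A_{k,i}}(-x_k).$$
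With $\|q_i^k\|\ge1/2$ and (9), this yields $-\frac1n\sum_iq_i^k/\|q_i^k\|\le12(-x_k)$. By (6), inequality (10) holds with $1-12\mu\eta_k$ in place of the exponential. By (7) we have $12\mu\eta_k\le24\sqrt\theta\le1/2$, so $1-12\mu\eta_k\ge e^{-24\mu\eta_k}$. This proves (10), and in particular $x_\tau\le0$.

With probability at least $3/4$, we therefore have both $x_\tau\le0$ and $\|x_\tau\|\ge1/2$. Then $\tau=T$, and $f_i(x_k)=\mu\|x_k\|\ge\mu/2$ for all $k\le T$. ∎

### B.2. Low Accuracy

When $\mu\ge n^{-1/2}$, the two sums in (6) may cancel. We use the potential of Section 2.2 to show that $\gamma_k$ is still large enough on average.

**Proposition 3** *There are absolute constants $\mu_0,c_2>0$ and $n_0$ such that:*

*(a) if $n^{-1/2}\le\mu\le\mu_0$, there is a $(\mu,\lfloor c_2n/\mu^2\rfloor)$-hard problem;*

*(b) if $n\ge n_0$, there is a $(\mu_0,\lfloor\frac18n\log n\rfloor)$-hard problem.*

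**Proof** *Construction.* Fix $\mu\in[n^{-1/2},\mu_0]$ and the horizon $T$. Each $f_i(x)$ is the maximum of $0$ and finitely many linear functions $\langle\mu a+v,x\rangle$, called pieces. In every piece $\|a\|\le3$, and $v$ is a new coordinate vector, orthogonal to $a$, to $x_0$ and to all older pieces of all components. Ties go to the oldest piece.

Start from $x_0=e_0$, and give each $f_i$ one piece with $a=e_0+2e_1$. Go through all sequences $(i_1,\dots,i_{k-1})$ with $1\le k\le T$, in order of length, and compute the corresponding iterate $x_k$. For each $i$ with $f_i(x_k)<\mu\|x_k\|$, add to $f_i$ a piece with $a=x_k/\|x_k\|$.

At any previously treated iterate $x'$, the new piece has value at most $\mu\|x'\|\le f_i(x')$. It therefore changes neither the value nor the selected subgradient there. We obtain one fixed problem on which $f_i(x_k)\ge\mu\|x_k\|$ for all $i$, all $k\le T$ and all index sequences.

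*Basic estimates.* An average of at most one piece per component has norm at most $3\mu+n^{-1/2}\le4\mu$. Hence $f$ is $4\mu$-Lipschitz and $\gamma_k\le4\mu$. The vector $v$ of the newest stored piece shows that $n\gamma_k\ge1$. Also $\gamma_0^2\ge5\mu^2$, so $s_0^2\le1/5$.

Let $\tau$ be the first $k$ with $\|x_k\|<1/2$, capped at $T$. Fix $1\le k<\tau$, so that $\mu/2\le\Delta_k\le4\mu$.

The vector $\delta_k$ is a difference of two pieces of $f_{i_k}$. For small $\mu_0$, it is either zero or has norm in $[1,2]$. The differences of the vectors $v$ are orthogonal across components. So for every unit vector $e$ determined before $i_k$ is drawn,
$$\big(\mathbb E_k\langle\delta_k,e\rangle^2\big)^{1/2}\le6\mu+\sqrt{2/n}\le8\mu.\tag{11}$$
Since $D_k=\langle\delta_k,x_k\rangle$, we get $\mathbb E_kD_k^2\le64\mu^2\|x_k\|^2\le64(\mathbb E_kD_k)^2$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_k\|\delta_k\|^2\ge\mathbb P_k(D_k>0)\ge1/64.\tag{12}$$
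Put $\omega_k:=1/(n\gamma_{k-1})\le1$. Then $n\gamma_k\ge\max\{1,\omega_k^{-1}-2\}\ge1/(3\omega_k)$, and so
$$s_k\le3\omega_kD_k\le6\omega_k,\qquad\mathbb E_ks_k^2\le C\mu^2\omega_k^2.\tag{13}$$

*The potential.* Define
$$\Phi_k:=\log\max\{\Delta_k,\mu/4\}+\log\gamma_{k-1}.$$
Write $p=\nabla f(x_k)$, $u=\bar g_{k-1}/\gamma_{k-1}$ and $z=\eta_k\langle p,\bar g_k\rangle/\Delta_k$. Convexity gives $\Delta_{k+1}\ge(1-z)\Delta_k$. So the increment of the first term of $\Phi_k$ is at least
$$\log\max\{1-z,1/16\}\ge-z-12z^2.$$
Here $|z|\le8s_k$, so $\mathbb E_kz^2\le C\mu^2\omega_k^2$. Furthermore,
$$z=\frac{D_k}{\Delta_k}\Big\langle p,\frac{\bar g_k}{n\gamma_k^2}\Big\rangle\qquad\text{and}\qquad\Big\|\frac{\bar g_k}{n\gamma_k^2}-\omega_ku\Big\|=\frac{\|\delta_k\|}{n^2\gamma_k\gamma_{k-1}}\le6\omega_k^2.$$
Hence $\mathbb E_kz\le\omega_k\langle p,u\rangle+24\mu\omega_k^2$.

For the second term, set $y=2\omega_k\langle\delta_k,u\rangle$ and $r=\omega_k^2\|\delta_k\|^2\le4$. Then $\gamma_k^2/\gamma_{k-1}^2=1+r+y\ge1/9$. Taylor's theorem at $1+r$ gives
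$$\log(1+r+y)\ge\log(1+r)+\frac y{1+r}-41y^2\ge\frac r3+y-r|y|-41y^2.$$
By Lemma 1, $\frac12\mathbb E_ky=\omega_k\langle p,u\rangle-1/n$. When we add the two increments, the terms $\omega_k\langle p,u\rangle$ cancel. With (11) and (12) we obtain, for small $\mu_0$,
$$\mathbb E_k[\Phi_{k+1}-\Phi_k]\ge-\frac1n+\Big(\frac1{384}-C\mu\Big)\omega_k^2\ge-\frac1n+\frac{\omega_k^2}{400}.\tag{14}$$

*Part (a).* We have $\Phi_1\ge\log\mu^2$ and $\Phi_\tau\le\log(16\mu^2)$. Summing (14) and applying (13),
$$\mathbb E\sum_{1\le k<\tau}s_k^2\le C\mu^2(T/n+1)\le C(c_2+\mu_0^2).$$
Choose the constants so that the right side is at most $1/8$. With probability at least $3/4$ the sum is then at most $1/2$, and (4) gives $\|x_\tau\|^2\ge3/10$. On this event $\tau=T$ and $\|x_k\|\ge1/2$ for all $k\le T$.

*Part (b).* Take $\mu=\mu_0$. Let $\tau'$ be the first $k\ge1$ with $\omega_k>n^{-3/4}$, capped at $\tau$. By (13), $\sum_{1\le k<\tau'}s_k^2\le36Tn^{-3/2}$. Hence $\|x_{\tau'}\|>1/2$ for large $n$.

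For $1\le k<\tau'$ we have $|\Phi_{k+1}-\Phi_k|\le16s_k+6\omega_k\le Cn^{-3/4}$. The martingale part of $\Phi_{\tau'}-\Phi_1$ thus has second moment at most $CTn^{-3/2}$, which tends to zero. By (14), its predictable part is at least $-\frac18\log n$.

On the other hand, $\omega_{\tau'}>n^{-3/4}$ would force $\Phi_{\tau'}-\Phi_1\le\log(4/\mu_0)-\frac14\log n$. By Chebyshev's inequality this has probability at most $1/4$ for large $n$. Otherwise $\tau'=T$, which proves (b). ∎

### B.3. Affine Combinations

Given a $(\mu,T)$-hard problem, add a scalar variable $w$ and define
$$F_i(x,w):=\max\{f_i(x),\ \mu|w|/4\},$$
with starting point $(x_0,1)$. This problem lies in $\mathcal F_n(2,2)$. Its components are $2$-Lipschitz and are minimized at the origin.

On the event in the definition of hardness, the second term is inactive at all iterates up to time $T$. The run is then unchanged, and $w_k=1$ throughout. Every point of the affine hull has $w=1$, and so has gap at least $\mu/4$. After rescaling to $\mathcal F_n(G,R)$, this gap is $\mu GR/16$.

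Now set $\mu=32\epsilon/(GR)$, and take $c$ so small that $\mu\le\mu_0\sqrt{\theta_0}$. If $n\mu^2\le\theta_0$, apply Proposition 2. Otherwise apply Proposition 3(a) with $\mu/\sqrt{\theta_0}$ in place of $\mu$. In both cases the gap is at least $2\epsilon$ for $cnG^2R^2/\epsilon^2$ iterations.

Proposition 3(b) gives the same gap for $\frac18n\log n$ iterations when $n\ge n_0$. For $n<n_0$ this term is absorbed by the previous one. Choosing the problem with the longer horizon proves the bound for the sum.

### B.4. Differentiability

If $\epsilon\le cGR/\sqrt n$, the term $n\log n$ is absorbed and we only need (5). Consider the finitely many index sequences in the successful event of its proof.

Along these sequences every $\eta_k$ is positive, because $\eta_0>0$ and (10) gives $D_{k,i}\ge b_{k,i}\ge\eta_{k-1}/n$. By (10), every used coordinate stays strictly negative. Thus the only ties are between unused coordinates.

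Replace $\mu$ by $\mu-j\kappa$ in the $j$th term of (5). By induction on $k$, for small $\kappa>0$ the first unused coordinate gives the unique maximizer, and the iterates converge to the original ones as $\kappa\to0$. Fix such a $\kappa$. At all these iterates, each $F_i$ is now differentiable, its second term is strictly inactive, and $\bar g_k\ne0$.

Finally, replace each $F_i$ by its Moreau envelope with parameter $\lambda$. The envelope is convex, continuously differentiable, $2$-Lipschitz and nonnegative. It vanishes at the origin and is within $2\lambda$ of $F_i$. Its gradient at a point is a subgradient of $F_i$ at a point within distance $2\lambda$.

Subgradients converge to the gradient at points of differentiability. By induction on $k$, the iterates therefore converge as $\lambda\to0$. For small $\lambda$, the $w$-components of all gradients along these runs are exactly zero. So $w_k=1$ still holds, and the rescaled gap exceeds $\epsilon$. ∎

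## Appendix C. Proof of Theorem 2

Rescale so that $G=R=1$. By Lemma 1, the iterates stay in the unit ball around $x_*$. Replace each $f_i$ by the supremum of its linearizations at points of this ball. This leaves the run unchanged and makes $f_i$ globally $1$-Lipschitz. We then have
$$\Delta_k\le1,\qquad\gamma_k\le1,\qquad\|\delta_k\|\le2,\qquad\sum_ks_k^2\le1.$$
We use the potential
$$\Psi_k:=\log\max\{\Delta_k,\epsilon/72\}+\log\max\{n\gamma_{k-1},1\},$$
whose values lie in an interval of length $\log(72n/\epsilon)$.

### C.1. Change over One Window

**Proposition 4** *Consider a window of length $m$ starting at $a$. Let $\Delta:=\Delta_a$, and let $S$ be the sum of $s_k^2$ over the window. Then*
$$\mathbb E_a[\Psi_{a+m}-\Psi_a]\le C+C\,\mathbb E_aS/\epsilon^2,\qquad\mathbb E_a\hat\Delta\le\tfrac32\Delta.\tag{15}$$
*If $\Delta>\epsilon/12$, then with $\sigma:=\mathbb E_aS/\Delta^2$,*
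$$\mathbb E_a[\Psi_{a+m}-\Psi_a]\le-\frac mn+C\sigma,\qquad\mathbb P_a(\hat\Delta\le\Delta/4)\le C\sigma.\tag{16}$$

**Proof** Let $N:=n\gamma_{a-1}\le n$. Suppose first that $N<12$. Then $m=1$, $\mathbb E_a\hat\Delta=\Delta$ and $n\gamma_a\le14$. Using $\log(1+y)\le1+y^2$,
$$\Psi_{a+1}-\Psi_a\le\log14+1+s_a^2/\max\{\Delta,\epsilon/72\}^2.$$
This gives (15). It also gives (16), because $s_a\ge D_a/14$ implies $\sigma\ge1/196$.

From now on $N\ge12$, so $N/24\le m\le N/12$. Each step changes $n\gamma_k$ by at most $2$. Hence $N/2\le n\gamma_k\le2N$ for $a-1\le k<a+m$. With $u_k:=\bar g_{k-1}/\gamma_{k-1}$, throughout the window we have
$$x_{k+1}=x_k-s_ku_{k+1},\qquad\frac{D_k}{2N}\le s_k\le\frac{2D_k}N,\qquad\|u_{k+1}-u_k\|\le\frac8N.\tag{17}$$
Since $\Delta_{k+1}\le\Delta_k+s_k$, it follows that
$$\mathbb E_k\Delta_{k+1}\le\Big(1+\frac2N\Big)\Delta_k,\qquad\mathbb E_k[\Psi_{k+1}-\Psi_k]\le\frac6N.\tag{18}$$
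These imply (15), because $(1+2/N)^m\le e^{1/6}<3/2$. It remains to prove (16), so assume $\Delta>\epsilon/12$. All sums over $k$ below start at $a$.

*Step 1: the path is usually short.* Let $b$ be the first $k>a$ with $s_a+\dots+s_{k-1}>\Delta/2$, capped at $a+m$. The event $\{k<b\}$ is determined before $i_k$ is drawn. On this event,
$$\frac\Delta2\le\Delta_k\le\frac{3\Delta}2,\qquad\frac\Delta{4N}\le\mathbb E_ks_k\le\frac{3\Delta}N.\tag{19}$$
Thus $\sum_{k<b}\mathbb E_ks_k\le\Delta/4$. Apply Markov's inequality to $\sum_{k<b}s_k$, and Chebyshev's inequality to its martingale part. This gives
$$\mathbb P_a(b<a+m)\le\min\{1/2,\ 16\sigma\}.\tag{20}$$
In particular $\mathbb E_aS\ge\frac m2(\Delta/4N)^2$, that is,
$$m/N^2\le32\sigma.\tag{21}$$
If $b=a+m$ and $\hat\Delta\le\Delta/4$, then the sum of $D_k-\Delta_k$ over the window is at most $-m\Delta/4$. This martingale has second moment at most $4N^2\mathbb E_aS$. Chebyshev's inequality and (20) prove the second part of (16).

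*Step 2: the first-order terms cancel.* Fix $k<b$. Write $p=\nabla f(x_k)$, and take $B_k$ from Lemma 2. By (17) and $|s_k-D_k/(n\gamma_{k-1})|\le4s_k/N$,
$$\Delta_{k+1}-\Delta_k\le-\frac{D_k\langle p,u_k\rangle}{n\gamma_{k-1}}+B_k(s_k)+\frac{12s_k}N.$$
The increment of the first term of $\Psi_k$ is at most $(\Delta_{k+1}-\Delta_k)/\Delta_k$. This remains true if $\Delta_{k+1}<\epsilon/72$, since the increment is then below $-\log3<-1$. The increment of the second term is at most
$$\frac{\gamma_k^2-\gamma_{k-1}^2}{2\gamma_{k-1}^2}\le\frac{\langle\delta_k,u_k\rangle}{n\gamma_{k-1}}+\frac8{N^2}.$$
Now $\mathbb E_kD_k=\Delta_k$ and $\mathbb E_k\langle\delta_k,u_k\rangle=\langle p,u_k\rangle-\gamma_{k-1}$. The terms in $p$ cancel, leaving
$$\mathbb E_k[\Psi_{k+1}-\Psi_k]\le-\frac1n+\frac{32}{N^2}+\frac2\Delta\mathbb E_kB_k(s_k).$$
For $k\ge b$ we use (18), noting that $6/N\le-1/n+7/N$. Summing over the window and using (20) and (21),
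$$\mathbb E_a[\Psi_{a+m}-\Psi_a]\le-\frac mn+C\sigma+\frac2\Delta\,\mathbb E_a\sum_{k<b}B_k(s_k).\tag{22}$$

*Step 3: one distribution dominates all the steps.* Let $k<b$. The function $f_i-\ell_i^{k-1}$ is $2$-Lipschitz. So $|D_{k,i}-D_{a,i}|\le\Delta$ if $i$ was not sampled at times $a,\dots,k-1$, and $D_{k,i}\le\Delta$ otherwise. In both cases
$$s_k\le\xi_{i_k},\qquad\text{where}\quad\xi_i:=\frac{2(D_{a,i}+\Delta)}N.$$
The $\xi_i$ have average $4\Delta/N$. Let $\nu:=\frac1n\sum_i\xi_i^2$.

Fix $i$ and a time $k$ in the window. The probability that $k<b$ and that $k$ is the first time in the window at which $i$ is sampled is at least $\frac1n(\frac12-\frac mn)\ge\frac1{3n}$. On that event $s_k\ge(D_{a,i}-\Delta)_+/(2N)$. Therefore
$$\mathbb E_aS\ge\frac m{12N^2}\cdot\frac1n\sum_i(D_{a,i}-\Delta)_+^2.$$
Combining this with $\xi_i\le\frac2N\big((D_{a,i}-\Delta)_+ +2\Delta\big)$, with (21) and with $N\le24m$, we get
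$$N\nu\le C\,\mathbb E_aS.\tag{23}$$

*Step 4: the linearization errors.* Lemma 2 and (17) give $\sum_{k<b}\min\{s_k,r\}B_k(r)\le6r^2$. Let $r_0:=2N\nu/\Delta$. For $r\ge r_0$ and $k<b$, the inequality $\min\{s,r\}\ge s-s^2/(4r)$ and (19) yield
$$\mathbb E_k\min\{s_k,r\}\ge\frac\Delta{4N}-\frac\nu{4r}\ge\frac\Delta{8N}.$$
Since $B_k(r)$ is determined before $i_k$ is drawn, we conclude that $\mathbb E_a\sum_{k<b}B_k(r)\le48Nr^2/\Delta$ for $r\ge r_0$. For $r<r_0$, convexity gives $B_k(r)\le(r/r_0)B_k(r_0)$. Hence, for all $r>0$,
$$\mathbb E_a\sum_{k<b}B_k(r)\le\frac{48N}\Delta(r^2+rr_0).$$
For $k<b$ we have $\mathbb E_kB_k(s_k)\le\frac1n\sum_iB_k(\xi_i)$. Take $r=\xi_i$, average over $i$, and use (23):
$$\mathbb E_a\sum_{k<b}B_k(s_k)\le\frac{48N}\Delta(\nu+8\nu)\le C\sigma\Delta.$$
Substituting into (22) proves the first part of (16). ∎

### C.2. Summing over Windows

Call a window *low* if $\Delta_a\le\epsilon/12$. By (15) and Markov's inequality, a low window ends the run with conditional probability at least $1/2$. The expected number of low windows is therefore at most $2$.

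By Proposition 4, every window satisfies
$$\frac mn\le\mathbb E_a[\Psi_a-\Psi_{a+m}]+\frac{C\,\mathbb E_aS}{\epsilon^2}+C\,\mathbf 1_{\text{low}}.$$
Sum over those of the first $j$ windows that are run, take expectations, and let $j\to\infty$. The potential telescopes and $\sum_ks_k^2\le1$. So the expected number of iterations is at most
$$1+n\log(72n/\epsilon)+Cn/\epsilon^2\le C(n\log n+n/\epsilon^2).$$

An evaluation in step 3 that does not end the run requires $\Delta_a>\epsilon$ and $\hat\Delta\le\Delta_a/4$. By (16), the expected number of these evaluations is at most $C/\epsilon^2$. Each costs $n$ component evaluations, as do the initialization and the final test. ∎

## Appendix D. Remaining Proofs

**Proof of Corollary 1.** Part (a) follows from Theorems 1 and 2, since $T_\epsilon$ is at most the number of iterations of Algorithm 1.

For part (b), Theorem 2 and Markov's inequality give
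$$\mathbb P\Big(\min_{k\le t}\Delta_k>\epsilon\Big)\le\frac{Cn\log n}t+\min\Big\{1,\frac{CnG^2R^2}{t\epsilon^2}\Big\}.$$
Integrating over $0<\epsilon\le GR$ gives the bound $CGR(n\log n/t+\sqrt{n/t})$. The second term dominates when $t\ge n^2$. For the lower bound, apply Theorem 1 with $\epsilon=c'GR\sqrt{n/t}\le c'GR/\sqrt n$, where $c'$ is a small absolute constant. ∎

**Proof of Proposition 1.** For $k\ge1$, let $z_k:=x_k+(n-1)(x_k-x_{k-1})$. Then
$$z_{k+1}=z_k-\eta(\bar g_{k-1}+\delta_k),\qquad\|z_1-x_*\|\le R+n\eta G\le2R.$$
The vector $\bar g_{k-1}+\delta_k$ has conditional mean $\nabla f(x_k)$ and norm at most $3G$. By convexity,
$$\langle\nabla f(x_k),z_k-x_*\rangle\ge\Delta_k+(n-1)(\Delta_k-\Delta_{k-1}).$$
Expanding $\|z_{k+1}-x_*\|^2$ and summing gives
$$\sum_{k=1}^t\mathbb E\Delta_k\le(n-1)\Delta_0+\frac{2R^2}\eta+\frac{9\eta G^2t}2\le GR(3n+7\sqrt t).$$
Divide by $t$ and apply Jensen's inequality. ∎
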